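\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vc}{d_{\mathrm{VC}}}
\newcommand{\lit}{d_{\mathrm{LD}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\rk}{\operatorname{rank}}

\title{Approximating the Littlestone Dimension:\\ Near-Optimal Online Learning in Time Governed by the VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
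\maketitle

\begin{abstract}
The Littlestone dimension $\lit$ determines the optimal mistake bound and regret in online classification, but the Standard Optimal Algorithm (SOA) takes time $n^{\calO(\lit)}$ on a domain of $n$ points. Attias, Hanneke and Ramaswami recently gave an agnostic online learner whose number of offline oracle calls has an exponent depending only on the VC dimension $\vc$. That learner either runs the SOA or loses a factor $2^{\calO(\lit)}$ in regret. We show that on a finite domain the VC dimension governs the entire running time, with almost no statistical loss. We give a deterministic algorithm that runs in time $n^{\calO(\vc)}$ and approximates the Littlestone dimension within a factor $\calO(\log\lit)$. It produces a shattered tree, a learner that makes $\calO(\lit\log\lit)$ mistakes, and an agnostic learner with regret $\calO(\sqrt{T\lit\log\lit})$. For bounded VC dimension all of these take polynomial time, whereas general classes admit no nontrivial polynomial-time approximation under Gap-ETH. We also prove two lower bounds. Under ETH, computing $\lit$ exactly needs an exponent linear in $\lit$ even when $\vc\le5$. Unconditionally, a learner with deterministic queries needs $T^{\Omega(\vc)}$ calls to attain regret $\tilde\calO(\sqrt T)$, even with an agnostic ERM oracle.
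\end{abstract}

\section{Introduction}
In online classification, a learner labels a stream of instances and is told each correct label after it predicts. It is compared with the best concept in a class $\calC$. The statistical side of this problem is settled by the Littlestone dimension $\lit$. On realizable streams the optimal mistake bound is exactly $\lit$, and the Standard Optimal Algorithm (SOA) attains it \cite{Lit88}. On arbitrary streams of length $T\ge\lit$, the minimax regret is $\Theta(\sqrt{T\lit})$ \cite{BPS09,ABD21}.

The computational side is much less satisfactory. The SOA evaluates the Littlestone dimension of subclasses, which is hard even when $\calC$ is given as a table \cite{FL98,MR17}. Under Gap-ETH, no polynomial-time algorithm approximates $\lit$ within a factor $o(\log s)$ on tables of size $s$ \cite[Theorem~3]{Man23}, and a factor $\log s$ is trivial. The standard efficient learners are far from optimal. Halving makes up to $\log|\calC|$ mistakes, which no function of $\lit$ bounds. The oracle-based learners of \cite{AAD23,KS24} make $2^{\calO(\lit)}$ mistakes.

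Attias, Hanneke and Ramaswami \cite{AHR26} proposed that the two classical dimensions have separate roles: $\lit$ controls regret, while the possibly much smaller $\vc$ controls computation. Their algorithm \texttt{ADEPT} supports this view by making only $\calO(T^{\vc+1})$ calls to a weak consistency oracle. However, \texttt{ADEPT} needs a realizable base learner. With an efficient base learner its regret bound is exponential in $\lit$. With the SOA, $\lit$ returns to the exponent of the running time. This leaves the following question:
\begin{center}
\emph{Does the VC dimension also govern the running time of online learners\\ whose mistake bound and regret are nearly optimal?}
\end{center}
Some restriction on the domain is needed, since over an infinite domain any finite number of oracle calls leaves $\Omega(2^{\lit})$ mistakes in the worst case \cite{AHR25}. On finite domains, the setting of the hardness results above, we answer the question positively. Our algorithm stores what it learns about each version space under a single hypothesis. It needs only concepts and iterated near-unanimous votes of concepts for this purpose, and Sauer's Lemma bounds their number.

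\paragraph{Our Contributions.}
\Cref{tab:summary} compares our guarantees with earlier ones. Throughout, $n$ is the size of the domain.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{An approximation algorithm for the Littlestone dimension (\Cref{thm:main}).} We approximate $\lit$ within a factor $\calO(\log\lit)$ in deterministic time $n^{\calO(\vc)}$, with a certificate for each side. For bounded VC dimension this is a polynomial-time $\calO(\log\log n)$-approximation. We know of no earlier nontrivial approximation for all classes of bounded VC dimension.
\item \textbf{Nearly optimal learning without the SOA (\Cref{thm:mistakes,thm:regret}).} The upper certificate gives a learner with $\calO(\lit\log\lit)$ mistakes and a learner with regret $\calO(\sqrt{T\lit\log\lit})$. This regret is within $\calO(\sqrt{\log\lit})$ of minimax for every class, and the total running time is nearly linear in $T$.
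\item \textbf{Approximation is necessary (\Cref{thm:exact}).} Computing $\lit$ exactly is W[1]-hard already for $\vc\le5$. Under the Exponential Time Hypothesis (ETH), it needs an exponent linear in $\lit$.
\item \textbf{A query lower bound with the VC dimension in the exponent (\Cref{thm:erm}).} A learner with deterministic queries needs $T^{\vc/2-\calO(\log\vc)}$ agnostic ERM calls for regret $\tilde\calO(\sqrt T)$, even when $n=T$. This applies to our learner and to \texttt{ADEPT}. At this regret, the lower bound of \cite{AHR26}, which allows randomized queries, gives about $\sqrt T$ calls.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Learner & Realizable mistakes & Agnostic regret & Total time\\
\midrule
Halving, Hedge \cite{Lit88,LW94} & $\log|\calC|$ & $\sqrt{T\log|\calC|}$ & $n^{\calO(\vc)}\,T$\\
\cite{AAD23,KS24} with \texttt{ADEPT} & $2^{\calO(\lit)}$ & $\sqrt{T\,2^{\calO(\lit)}\log T}$ & $(nT)^{\calO(\vc)}$\\
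SOA with \texttt{ADEPT} & $\lit$ & $\sqrt{T\lit\log T}$ & $n^{\calO(\lit)}\,T^{\calO(\vc)}$\\
\textbf{This work} & $\lit\log\lit$ & $\sqrt{T\lit\log\lit}$ & $n^{\calO(\vc)}\,T\log T$\\
\midrule
Minimax & $\lit$ & $\sqrt{T\lit}$ & \\
\bottomrule
\end{tabular}
\caption{\textbf{Guarantees and running times}, up to constant factors. We do not know whether the remaining factor $\log\lit$ can be removed in time $n^{\calO(\vc)}$.}
\label{tab:summary}
\end{table}

\section{The Learning Model: Online Learning on a Finite Domain}\label{sec:model}
Let $\calX$ be a known set of $n\ge2$ instances, and let $\calC\subseteq\{0,1\}^{\calX}$ have $\vc\ge1$. In each round $t\in[T]$:
\begin{enumerate}[itemsep=0pt]
\item The adversary, who sees all earlier rounds, fixes $(x_t,y_t)\in\calX\times\{0,1\}$ and shows $x_t$.
\item The learner makes a possibly randomized prediction $\hat y_t$, and then sees $y_t$.
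\end{enumerate}
Write $L^*=\min_{c\in\calC}|\{t:c(x_t)\ne y_t\}|$. The \emph{regret} is $|\{t:\hat y_t\ne y_t\}|-L^*$, and the stream is \emph{realizable} if $L^*=0$. The horizon $T$ is known.

A \emph{sample} $S$ is a finite sequence of labeled instances. Its length is $|S|$, and $\circ$ denotes concatenation. For $H\subseteq\{0,1\}^{\calX}$, the \emph{version space} $H_S$ consists of the members of $H$ that agree with $S$.

\begin{definition}[Access to the Class]
A \emph{table} lists every concept. A \emph{weak consistency oracle} takes a sample $S$ and reports whether $\calC_S$ is empty. An \emph{agnostic ERM oracle} takes $S$ and returns a concept with the fewest errors on $S$.
\end{definition}

Our upper bounds work with a table or with weak consistency. Indeed, put
\[
N=\sum_{i=0}^{\vc}\binom ni\le(n+1)^{\vc}.
\]
By Sauer's Lemma, extending the realizable labelings one instance at a time produces the table with at most $2nN$ calls \cite{AHR25,AHR26}. From the table we find $\vc$ and a largest shattered set in time $n^{\calO(\vc)}$, by testing sets of increasing size.

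We charge for all computation. An arithmetic operation on a learner's weights counts as one step. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. \Cref{app:prelim} recalls mistake trees and the two dimensions.

\section{Background: The Standard Optimal Algorithm and Its Cost}
The SOA predicts the label whose version space has the larger Littlestone dimension. These dimensions obey the recursion
\[
\lit(\calC_S)\ge r+1\iff\exists x\ \forall b\in\{0,1\}:\ \lit(\calC_{S\circ(x,b)})\ge r\qquad(r\ge0).
\]

\paragraph{Bottleneck 1: too many version spaces.}
The recursion ranges over samples of length up to $\lit$. Sauer's Lemma bounds the number of labelings of one set of instances. It does not bound the number of version spaces as the set varies. The singletons have $\vc=1$, yet samples of length $r$ define at least $\binom nr$ version spaces.

\paragraph{Bottleneck 2: approximate values do not drive the SOA.}
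A mistake of the SOA may lower the dimension by only one, and a multiplicative approximation cannot detect this. Manurangsi and Rubinstein \cite{MR17} noted that approximating $\lit$ is not known to give any guarantee for a learner.

\paragraph{Bypassing the bottlenecks.}
We cover version spaces by \emph{cells} from one shared collection. Each cell has a default hypothesis, and a small list of simpler cells to use whenever the default is wrong. The cells therefore describe a learner directly. The search creates a cell only when this lowers a rank attached to its default hypothesis, so few cells are ever created.

\section{Cells and Shattered Trees}\label{sec:cast}
Fix an integer $k>\vc$. We give an algorithm that finds either a shattered tree of depth $k$ or a learner with $\calO(k\log k)$ mistakes. It works with a class $H\supseteq\calC$ that may grow during the run.

\begin{definition}[Cells and Covers]\label{def:cells}
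A \emph{cell} is a triple $\Delta=(h,S,r)$ with $|S|\le k$, $h\in H_S$ and $r\in\{0,\dots,k-1\}$. It has \emph{center} $h$ and \emph{rank} $r$, and it \emph{contains} the members of $H_S$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item An \emph{$r$-cover} of $V\subseteq H$ is a set of cells of rank less than $r$ that together contain all of $V$, with at most $(2k)^{r-j-1}$ cells of each rank $j$. In particular, a $0$-cover is empty.
\item A \emph{cell system} is a set $\calD$ of cells together with, for every $\Delta=(h,S,r)\in\calD$ and $x\in\calX$, an $r$-cover $\Gamma(\Delta,x)\subseteq\calD$ of $H_{S\circ(x,1-h(x))}$.
\item The system is \emph{complete} if it also comes with a $k$-cover $\Gamma_0\subseteq\calD$ of $H$.
\end{itemize}
For $h\in H$, let $\Delta_h$ be a cell of $\calD$ of least rank centered at $h$, and let $\rho(h)$ be its rank. If there is no such cell, put $\rho(h)=k$.
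\end{definition}

An instance $x$ \emph{splits} a nonempty set $B$ of hypotheses if each of the two labels is assigned to $x$ by at least $|B|/(2k)$ members of $B$. Following \cite{MS14}, we call $B$ \emph{good} if no instance splits it. We then write $\maj(B)$ for its pointwise majority vote.

\paragraph{Algorithm Overview.}
The algorithm treats $\rho(h)$ as an optimistic estimate of how much deeper a shattered tree can be grown at $h$. Call a mistake tree \emph{promising for $(S,r)$} if it has depth at most $r$ and each leaf, with path $P$, is marked by some $h\in H_{S\circ P}$ such that
\[
|P|+\rho(h)\ge r.
\]
\Cref{alg:cast} maintains a tree that is promising for $(\emptyset,k)$ and tries to extend its shallow leaves. If a leaf cannot be extended, the failed attempts supply the covers for a new cell, and this lowers $\rho$ at the leaf's mark.

Each attempt is a call to \Cref{alg:cover}, which covers a version space greedily with known cells. If it needs too many cells of one rank, it tries to split their centers into a tree. If that also fails, some set of centers is good, and its majority vote is a hypothesis missing from $H$.

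\begin{algorithm}[ht]
\caption{\texttt{Cover}$(S,r)$, for $|S|+r\le k$}\label{alg:cover}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{If} some $h\in H_S$ has $\rho(h)\ge r$, \textbf{return} the one-leaf \emph{tree} marked $h$.
\item Scan $H_S$ in nonincreasing order of $\rho$. Select $h$ unless it is contained in $\Delta_{h'}$ for an already selected $h'$. Let $A_j$ be the set of selected $h$ with $\rho(h)=j$.
\item \textbf{If} $|A_j|\le(2k)^{r-j-1}$ for every $j<r$, \textbf{return} the \emph{cover} $\{\Delta_h:h\text{ selected}\}$.
\item Fix $j$ with $|A_j|>(2k)^{r-j-1}$, and grow a tree whose root holds $A_j$. At each node of depth less than $r-j$, holding a set $B$:
\begin{enumerate}[itemsep=0pt]
\item \textbf{If} $B$ is good, \textbf{return} the \emph{hypothesis} $\maj(B)$.
\item Otherwise, label the node by an $x$ that splits $B$, and give child $b$ the set $B_{(x,b)}$.
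\end{enumerate}
\item Mark each leaf by a member of its set, and \textbf{return} the \emph{tree}.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cells and Shattered Trees (\texttt{CAST}) with parameter $k$}\label{alg:cast}
\textbf{Initialize:} $H=\calC$ and $\calD=\emptyset$.\\
\textbf{Restart rule:} Whenever \texttt{Cover} returns a hypothesis, add it to $H$, reset $\calD=\emptyset$, and begin a new pass.\\
\textbf{One pass:}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Call \texttt{Cover}$(\emptyset,k)$. \textbf{If} it returns a cover $\Gamma_0$, \textbf{output} $(\calD,\Gamma_0)$. Otherwise let $\calT$ be the returned tree.
\item \textbf{While} $\calT$ has a leaf of depth less than $k$, with path $S$ and mark $h$:
\begin{enumerate}[itemsep=0pt]
\item Put $r=k-|S|-1$. For every $x\in\calX$, call \texttt{Cover}$(S\circ(x,1-h(x)),\,r)$.
\item \textbf{If} all calls return covers, add the cell $(h,S,r)$ to $\calD$ with these covers, and begin a new pass.
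\item Otherwise, take an $x$ whose call returned a tree $\calT'$, and label the leaf by $x$. Attach $\calT'$ along the edge $1-h(x)$, and a leaf marked $h$ along the edge $h(x)$.
\end{enumerate}
\item \textbf{Output} $\calT$.
\end{enumerate}
\end{algorithm}

We run \texttt{CAST} for $k=\vc+1,\vc+2,\dots$ until it outputs a cell system.

\begin{theorem}[Main Theorem: Approximation and Running Time]\label{thm:main}
Given a table or a weak consistency oracle for $\calC$, this deterministic procedure halts in time $n^{\calO(\vc)}$. Its final parameter $k$ satisfies
\[
k-1\;\le\;\lit\;\le\;4k\ln(4k).
\]
Moreover, it produces:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \underline{A lower certificate:} a complete mistake tree of depth $k-1$ shattered by $\calC$.
\item \underline{An upper certificate:} a complete cell system with parameter $k$ and at most $kN$ cells.
\end{itemize}
\end{theorem}

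\paragraph{Consequences of the Main Theorem.}
Weighted majority over the centers of the cells nearly matches the SOA, and it tolerates noise with no dependence on the horizon.

\begin{theorem}[Mistake Bound]\label{thm:mistakes}
There is a deterministic learner that uses time $n^{\calO(\vc)}$ per round and makes at most $5L^*+\calO(\lit\log\lit)$ mistakes on every stream.
\end{theorem}

For regret, we use paths through the cell system as experts. Paths that are currently in the same cell can be merged, so the number of cells replaces the $t^{\vc}$ prefixes that \texttt{ADEPT} maintains. Chaining avoids the usual $\log T$ factor in the regret.

\begin{theorem}[Nearly Minimax Regret]\label{thm:regret}
There is a learner that uses time $n^{\calO(\vc)}\log T$ per round and has expected regret $\calO(\sqrt{T\lit\log\lit})$ against every adaptive adversary.
\end{theorem}

Complete proofs are given in \Cref{app:cast,app:regret}.

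\begin{proof}[Proof sketch of \Cref{thm:main}]
\underline{Centers are isolated.} In a cell of rank $r$, every hypothesis other than the center has $\rho<r$.

\underline{Majority votes are new.} Suppose that a good set of at least two selected centers had its majority in $H$. A selected cell would contain that majority. The cell imposes at most $k$ constraints, so it would contain more than half of the good set. By isolation it has larger rank than those centers, so the greedy scan would have skipped them.

\underline{Progress is bounded.} Each added hypothesis agrees with some concept on any $k$ instances. Hence $H$ has the same VC dimension as $\calC$, and $|H|\le N$. Every pass but the last either enlarges $H$ or lowers some $\rho(h)$.
\end{proof}

\section{Lower Bounds for Running Time and Oracle Calls}
The exponent in \Cref{thm:main} must depend on $\vc$. Under Gap-ETH, no algorithm that is fixed-parameter tractable in $\lit$ approximates $\lit$ within a factor $o(\lit)$ \cite[Corollary~29]{Man23}. Since $\vc\le\lit$, our ratio is then impossible in time $f(\vc)\,s^{\calO(1)}$ on tables of size $s$. We show next that bounded VC dimension does not make the exact problem tractable.

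\begin{theorem}[Hardness of Exact Computation]\label{thm:exact}
Computing $\lit$ from a table of size $s$ is \textup{W[1]}-hard with parameter $\lit$, even for classes with $\vc\le5$. Under ETH, it cannot be done for these classes in time $f(\lit)\,s^{o(\lit)}$ for any computable $f$.
\end{theorem}

Our last result is unconditional. A learner has \emph{deterministic queries} if its calls to the oracle are determined by the instances, labels and oracle answers it has seen. Its predictions may be randomized. \texttt{ADEPT} and the learner of \Cref{thm:regret} are both of this kind.

\begin{theorem}[Lower Bound for Deterministic ERM Queries]\label{thm:erm}
Let $m,T\ge2$ be integers, let $2m\ln T\le R\le T/8$, and let $\calX=[T]$. Suppose that a learner with deterministic queries makes fewer than
\[
\left\lfloor\frac1T\left(\frac{T}{8R}\right)^{m}\right\rfloor
\]
agnostic ERM calls. Then there are a class with $\vc\le\lit\le m+\log_2m$, a valid ERM oracle for it, and a stream on which the learner's expected regret is at least $R$.
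\end{theorem}

For fixed $d$, regret $\tilde\calO(\sqrt T)$ on all classes with both dimensions at most $d$ therefore takes $T^{d/2-\calO(\log d)}$ calls. Among such learners, the query exponent $\vc+1$ is optimal up to a factor $2+o(1)$ as the dimension grows. The theorem does not extend to randomized queries. Its stream has instances that are known in advance, and in that setting polynomially many randomized ERM calls suffice \cite{CS11}. The two theorems are proved in \Cref{app:exact,app:erm}.

\appendix
\crefalias{section}{appendix}

\section{Additional Related Work}
\paragraph{Good Sets and Decompositions.}
Good sets, and the argument that repeated splitting finds a good set or a tree, are due to Malliaris and Shelah \cite{MS14}. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM25} showed that adding sufficiently lopsided majority votes preserves the VC and Littlestone dimensions. \Cref{lem:closure} is a form of their observation. Our cells resemble the irreducible classes used in private learning \cite{GGKM21,Lyu25}. Those are defined through the Littlestone dimensions of subclasses, which are the quantities we cannot compute. The new ingredients here are the greedy cover of \Cref{lem:cover} and the search that charges each failure to one hypothesis.

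\paragraph{Aggregation and Chaining.}
The learner of \Cref{thm:mistakes} is weighted majority \cite{LW94} with branching experts, in the manner of \cite{AL99}. The proof of \Cref{thm:regret} implements over cells the chaining of fractional covers from \cite{ABD21}. It uses one forecaster per scale as in \cite{GG15}, the Prod update of \cite{CMS07}, and a clipping step in the style of \cite{CO18}.

\paragraph{Deterministic Queries.}
Li \cite{Li26} separates deterministic from randomized ERM query complexity for thresholds on an unknown order. \Cref{thm:erm} concerns a different quantity, the growth of the query exponent with the dimension in the agnostic setting. Its bound on $\lit$ follows the argument for biclique-free classes in \cite[Lemma~21]{Man23}.

\section{Additional Preliminaries}\label{app:prelim}
A class \emph{shatters} a set of instances if it realizes every labeling of the set, and $\vc$ is the largest size of a shattered set. Sauer's Lemma \cite{Sau72} states that a class of VC dimension at most $v$ on $n$ points has at most $\sum_{i\le v}\binom ni$ members.

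A \emph{mistake tree} is a finite rooted tree in which each internal node is labeled by an instance and has two outgoing edges, labeled $0$ and $1$. The \emph{path} of a leaf is the sample read from the root to that leaf. The tree is \emph{complete} if all leaves have the same depth. A class \emph{realizes} a leaf if some member agrees with its path, and \emph{shatters} the tree if it realizes every leaf. The Littlestone dimension is the largest depth of a shattered complete tree, with $\lit(\emptyset)=-1$.

We use that $\vc\le\lit\le\log_2|\calC|$, and that every deterministic learner makes at least $\lit$ mistakes on some realizable stream \cite{Lit88}.

\section{Proofs for \Cref{sec:cast}}\label{app:cast}
Fix $k>\vc$, so that $k\ge2$. Let $\overline\calC$ be the set of all $h\in\{0,1\}^{\calX}$ such that, on every set of at most $k$ instances, $h$ agrees with some concept of $\calC$.

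\begin{lemma}[Local Consistency]\label{lem:closure}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\overline\calC|\le N$.
\item Every mistake tree of depth at most $k$ shattered by $\overline\calC$ is shattered by $\calC$.
\item Let $B\subseteq\overline\calC$ be good. If $\maj(B)$ agrees with a sample $S$ and $|S|\le k$, then $|B_S|>|B|/2$. In particular, $\maj(B)\in\overline\calC$.
\end{enumerate}
\end{lemma}
\begin{proof}
The classes $\calC$ and $\overline\calC$ realize the same samples of length at most $k$. This gives (b). It also shows that $\overline\calC$ shatters no set of size $\vc+1\le k$, so (a) follows from Sauer's Lemma.

For (c), at each instance fewer than $|B|/(2k)$ members of $B$ disagree with $\maj(B)$. Hence fewer than $|B|/2$ members disagree with it somewhere on $S$. Any member of $B_S$ lies in $\overline\calC$, so some concept agrees with $S$. As $S$ was arbitrary, $\maj(B)\in\overline\calC$.
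\end{proof}

\begin{lemma}[Centers Are Isolated]\label{lem:isolation}
In a cell system, suppose that a cell $\Delta$ of rank $r$ contains $f$ and that $f$ is not its center. Then $\rho(f)<r$.
\end{lemma}
\begin{proof}
We use strong induction on $r$. The hypothesis $f$ differs from the center at some $x$. So $f$ is contained in a cell $\Delta'\in\Gamma(\Delta,x)$, of some rank $r'<r$. (For $r=0$ this is impossible, and the claim is vacuous.) If $f$ is the center of $\Delta'$, then $\rho(f)\le r'$. Otherwise $\rho(f)<r'$ by induction.
\end{proof}

\begin{lemma}[Cover, Tree, or New Hypothesis]\label{lem:cover}
Let $\calC\subseteq H\subseteq\overline\calC$ and let $\calD$ be a cell system. Then \textup{\texttt{Cover}}$(S,r)$ runs in time polynomial in $n$, $N$ and $k$. It returns an $r$-cover of $H_S$ by cells of $\calD$, a tree that is promising for $(S,r)$, or a hypothesis in $\overline\calC\setminus H$.
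\end{lemma}
\begin{proof}
A tree returned in Step~1 is promising. After Step~1, every $h\in H_S$ has $\rho(h)<r\le k$, so $\Delta_h$ exists. Each member of $H_S$ is contained in the cell of a selected hypothesis, possibly its own. Thus a set returned in Step~3 is an $r$-cover.

In Step~4, a node of depth $i$ holds more than $(2k)^{r-j-1-i}$ hypotheses, by induction on $i$. So every node of depth less than $r-j$ holds at least two hypotheses, and every leaf holds at least one. A leaf has depth $r-j$, and its mark agrees with $S$, agrees with the leaf's path, and has $\rho=j$. Hence a tree returned in Step~5 is promising. The sets at any one depth are disjoint and nonempty, so the tree has at most $(k+1)N$ nodes. The time bound follows.

Finally, suppose that Step~4(a) returns $g=\maj(B)$, where $B\subseteq A_j$ and $|B|\ge2$. By \Cref{lem:closure}(c), $g\in\overline\calC$. Assume for contradiction that $g\in H$. All members of $B$ agree with $S$, so $g\in H_S$. Therefore $g$ is contained in the cell $\Delta_{h'}=(h',S',\rho(h'))$ of a selected $h'$. Since $|S'|\le k$, \Cref{lem:closure}(c) shows that this cell contains more than $|B|/2\ge1$ members of $B$. Choose one of them, $f$, different from $h'$. By \Cref{lem:isolation}, $\rho(f)<\rho(h')$. So $h'$ was selected before $f$ was scanned, and $f$ was skipped. This contradicts $f\in A_j$.
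\end{proof}

\begin{lemma}[Termination]\label{lem:cast}
\textup{\texttt{CAST}} halts in time polynomial in $n$, $N$ and $k$. It outputs a complete tree of depth $k$ shattered by $\calC$, or a complete cell system with at most $kN$ cells.
\end{lemma}
\begin{proof}
We check three invariants.

First, $\calC\subseteq H\subseteq\overline\calC$, by \Cref{lem:cover}.

Second, $\calD$ is a cell system for $H$. It is emptied whenever $H$ changes. A cell added in Step~2(b) has $h\in H_S$, $|S|<k$ and $0\le r<k$, and it comes with the required covers.

Third, $\calT$ is promising for $(\emptyset,k)$. This holds after Step~1, and neither $H$ nor $\rho$ changes before the pass ends. In Step~2(c), the mark $h$ moves one level down, along an edge it agrees with, to depth $|S|+1\le k$. A leaf of $\calT'$ with path $P$ and mark $f$ receives depth $|S|+1+|P|\le k$ in $\calT$. The mark $f$ agrees with the whole new path, and
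\[
|S|+1+|P|+\rho(f)\ge|S|+1+r=k.
\]

The invariants give correctness. An output of Step~1 is a complete cell system. An output of Step~3 has all its leaves at depth $k$ and is shattered by $H$, hence by $\calC$ by \Cref{lem:closure}(b).

It remains to count steps. Distinct leaves of $\calT$ have conflicting paths, so they have distinct marks, and $\calT$ has at most $N$ leaves. Step~2(c) increases the number of leaves. Thus one pass makes at most $1+nN$ calls to \texttt{Cover}. When Step~2(b) adds $(h,S,r)$, the third invariant gives $\rho(h)\ge k-|S|=r+1$ beforehand, so $\rho(h)$ strictly decreases. For a fixed $H$, at most $k|H|\le kN$ cells are therefore added. Each use of the restart rule strictly enlarges $H$, so $H$ takes at most $N$ values. In total there are at most $N(kN+1)$ passes.
\end{proof}

We now turn a complete cell system into a learner. Put $K=4k\ge8$. Every $r$-cover $\Gamma$ satisfies
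\[
\sum_{\Delta\in\Gamma}K^{\rk\Delta}\le\sum_{j=0}^{r-1}(K/2)^{r-j-1}K^j\le2K^{r-1}\le K^r/4.
\]
Define
\begin{equation}\label{eq:pi}
\pi_0(\Delta)=K^{\rk\Delta-k}\ \ \text{for }\Delta\in\Gamma_0,\qquad
\pi(\Delta'\mid\Delta,x)=K^{\rk\Delta'-\rk\Delta}\ \ \text{for }\Delta'\in\Gamma(\Delta,x),
\end{equation}
and let both be zero elsewhere. Then $\pi_0$ and each $\pi(\cdot\mid\Delta,x)$ have total mass at most $1/4$.

\begin{lemma}[Cells Give a Learner]\label{lem:wm}
Given a complete cell system, there is a deterministic learner that uses time polynomial in the size of the system per round and makes at most $5L^*+4k\ln(4k)$ mistakes.
\end{lemma}
\begin{proof}
The learner keeps weights $w$ on the cells, initially $\pi_0$, and predicts by a weighted majority vote of their centers. It updates only after a mistake, say on $(x,y)$. Simultaneously, each cell $\Delta$ whose center mislabels $x$ keeps a quarter of its old weight $w(\Delta)$ and sends $w(\Delta)\pi(\Delta'\mid\Delta,x)$ to each $\Delta'$. These cells held at least half of the total weight, and at most half of their weight is kept or sent. After $M$ mistakes, the total weight is therefore at most $(3/4)^M$.

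Fix $c\in\calC$. We claim that at all times some cell $\Delta$ contains $c$ and has $w(\Delta)\ge4^{-\ell}K^{\rk\Delta-k}$, where $\ell$ counts the errors of $c$ so far. Initially a cell of $\Gamma_0$ works. At an update there are three cases.
\begin{itemize}[itemsep=0pt]
\item The center of $\Delta$ is correct. Then $w(\Delta)$ does not decrease.
\item The center and $c$ are both wrong. Then $\ell$ increases and $\Delta$ keeps a quarter of its weight.
\item The center is wrong and $c$ is correct. Then some $\Delta'\in\Gamma(\Delta,x)$ contains $c$, and it receives weight at least $4^{-\ell}K^{\rk\Delta'-k}$.
\end{itemize}
This proves the claim. Hence $4^{-L^*}K^{-k}\le(3/4)^M$, and
\[
M\le\frac{L^*\ln4+k\ln K}{\ln(4/3)}\le5L^*+4k\ln(4k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:main,thm:mistakes}]
Compute the table, $\vc$ and a largest shattered set as in \Cref{sec:model}. No complete tree of depth $\lit+1$ is shattered by $\calC$. By \Cref{lem:cast}, the procedure therefore stops with a complete cell system at some $k\le\lit+1\le n+1$. Its total time is polynomial in $n$ and $N$, and so it is $n^{\calO(\vc)}$.

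If $k>\vc+1$, the preceding run produced a shattered complete tree of depth $k-1$. If $k=\vc+1$, the shattered set gives one. \Cref{lem:wm} with $L^*=0$ shows that $\lit\le4k\ln(4k)$, which completes the proof of \Cref{thm:main}. The same lemma with $k\le\lit+1$ proves \Cref{thm:mistakes}.
\end{proof}

\section{Proof of \Cref{thm:regret}}\label{app:regret}
Take the complete cell system of \Cref{thm:main}, and put $m=\lceil k\ln K\rceil$. Then $k\le m=\calO(\lit\log\lit)$, so it suffices to obtain regret $\calO(\sqrt{mT})$. This is trivial if $T<2m$. Otherwise, set
\[
\theta=m/T\le1/2,\qquad I=\lfloor\log_2(T/m)\rfloor,\qquad\theta_i=2^i\theta\le1\quad(0\le i\le I).
\]
We work with signs. Write $\sigma_t=2y_t-1$, and $c_t=2c(x_t)-1$ for a concept $c$. For a cell $\Delta$ with center $h$, write $e_t(\Delta)=2h(x_t)-1$.

A \emph{trajectory} is a sequence of cells $\omega=(\Delta_1,\dots,\Delta_T)$. Its prior weight is
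\[
P(\omega)=\pi_0(\Delta_1)\prod_{t<T}P_t(\Delta_t,\Delta_{t+1}),\qquad
P_t(\Delta,\Delta')=\begin{cases}1-\theta&\text{if }\Delta'=\Delta,\\ \theta\,\pi(\Delta'\mid\Delta,x_t)&\text{otherwise.}\end{cases}
\]
The rows of $P_t$ sum to at most one, and $P_t$ is known once $x_t$ is seen.

\begin{lemma}[Tracking a Concept at Every Scale]\label{lem:track}
Fix $x_1,\dots,x_T$ and $c\in\calC$. For each $0\le i\le I$ there is a probability distribution $Q_i$ on trajectories such that
\[
\E_{Q_i}\big|\{t:e_t(\Delta_t)\ne c_t\}\big|\le T/2^i,
\qquad\text{and}\qquad
\ln\frac{Q_i(\omega)}{P(\omega)}\le m(i+3)\ \text{ whenever }Q_i(\omega)>0.
\]
\end{lemma}
\begin{proof}
Start in a fixed cell of $\Gamma_0$ that contains $c$. If $e_t(\Delta_t)=c_t$, stay. Otherwise, with probability $\theta_i$ move to a fixed cell of $\Gamma(\Delta_t,x_t)$ that contains $c$, and with probability $1-\theta_i$ stay. The current cell always contains $c$, so the process is well defined.

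Each move lowers the rank, so at most $k$ cells are visited. The expected number of disagreements in each is at most $1/\theta_i$. Since $k/\theta_i\le T/2^i$, the first claim follows.

A trajectory in the support with $J\le k$ moves has $Q_i(\omega)\le\theta_i^J$. The factors \eqref{eq:pi} telescope along it, and $1-\theta\ge e^{-2\theta}$, so
\[
P(\omega)\ge K^{-k}\theta^J(1-\theta)^T\ge e^{-3m}\theta^J.
\]
Thus the logarithm of the ratio is at most $3m+Ji\ln2\le m(i+3)$.
\end{proof}

\paragraph{The learner.}
There is one forecaster for each scale $0\le i\le I$, with learning rate $\lambda_i=\sqrt{\theta_i}/4$. It keeps weights $w^i_t$ on pairs of cells, starting from $w^i_1(\Delta,\Delta')=\pi_0(\Delta)\pi_0(\Delta')$. Put
\[
z^0_t(\Delta,\Delta')=e_t(\Delta),\qquad z^i_t(\Delta,\Delta')=e_t(\Delta)-e_t(\Delta')\quad(i\ge1).
\]
In round $t$:
\begin{enumerate}[itemsep=1pt]
\item Let $p^i_t$ be the $w^i_t$-weighted average of $z^i_t$, and let $p_t=\sum_ip^i_t$.
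\item Let $q_t$ be the point of $[-1,1]$ nearest to $p_t$. Predict $1$ with probability $(1+q_t)/2$.
\item After seeing $y_t$, put $g_t=\sigma_t$ if $\sigma_tp_t\le1$, and $g_t=0$ otherwise. Update
\[
w^i_{t+1}(\Lambda,\Lambda')=\sum_{\Delta,\Delta'}w^i_t(\Delta,\Delta')\,\big(1+\lambda_ig_tz^i_t(\Delta,\Delta')\big)\,P_t(\Delta,\Lambda)\,P_t(\Delta',\Lambda').
\]
\end{enumerate}
Since $|\lambda_ig_tz^i_t|\le1/2$ and $\theta<1$, the weights stay nonnegative with positive sum. There are at most $kN$ cells, so a round takes time $n^{\calO(\vc)}\log T$.

\begin{proof}[Proof of \Cref{thm:regret}]
Given the past and $(x_t,y_t)$, the probability of a mistake in round $t$ is $(1-\sigma_tq_t)/2$. The loss of $c$ is $(1-\sigma_tc_t)/2$. It therefore suffices to show that $\sum_t\sigma_t(c_t-q_t)=\calO(\sqrt{mT})$ for every stream and every $c\in\calC$.

First,
\begin{equation}\label{eq:clip}
\sigma_t(c_t-q_t)\le g_t(c_t-p_t).
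\end{equation}
Indeed, if $\sigma_tp_t>1$ then $\sigma_tq_t=1$, so the left side is at most zero, and $g_t=0$. Otherwise $g_t=\sigma_t$ and $\sigma_tq_t\ge\sigma_tp_t$.

Next, fix a scale $i$ and consider
\[
W=\sum_{\omega,\omega'}P(\omega)P(\omega')\prod_{t=1}^T\big(1+\lambda_ig_tz^i_t(\Delta_t,\Delta'_t)\big).
\]
This is the total weight of forecaster $i$ after its last multiplicative update and before its last transition. The initial total is at most one. The multiplicative update in round $t$ multiplies the total by $1+\lambda_ig_tp^i_t$, and transitions do not increase it. Hence $\ln W\le\lambda_i\sum_tg_tp^i_t$.

For a lower bound, draw $\omega\sim Q_i$ and $\omega'\sim Q_{i-1}$ independently, where $Q_{-1}=Q_0$. Write $Z^i_t=z^i_t(\Delta_t,\Delta'_t)$. Jensen's inequality, \Cref{lem:track}, and the bound $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ give
\[
\ln W\ge\lambda_i\sum_tg_t\,\E Z^i_t-\lambda_i^2\,\E\sum_t(Z^i_t)^2-2m(i+3).
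\]
For $i\ge1$, we have $Z^i_t=0$ unless one of the two trajectories disagrees with $c$ in round $t$. Hence $\E\sum_t(Z^i_t)^2\le4(T/2^i+T/2^{i-1})=12T/2^i$. For $i=0$ the sum equals $T$, so the same bound holds. Comparing the two estimates of $\ln W$ yields
\begin{equation}\label{eq:scale}
\sum_tg_t\big(\E Z^i_t-p^i_t\big)\le\frac{12\lambda_iT}{2^i}+\frac{2m(i+3)}{\lambda_i}=(8i+27)\,2^{-i/2}\sqrt{mT}.
\end{equation}

Finally, the scales telescope: $\sum_{i=0}^I\E Z^i_t=\E_{Q_I}e_t(\Delta_t)$. By \Cref{lem:track},
\[
\sum_t\big|c_t-\E_{Q_I}e_t(\Delta_t)\big|\le2T/2^I\le4m.
\]
Summing \eqref{eq:scale} over $i$ and using \eqref{eq:clip}, we obtain
\[
\sum_t\sigma_t(c_t-q_t)\le4m+\sqrt{mT}\sum_{i\ge0}(8i+27)\,2^{-i/2}=\calO(\sqrt{mT}).\qedhere
\]
\end{proof}

\section{Proof of \Cref{thm:exact}}\label{app:exact}
In \textsc{Multicolored Clique}, the vertices of a graph $G$ are partitioned into nonempty parts $U_1,\dots,U_p$, and one asks for a clique with a vertex in each part. This problem is W[1]-hard with parameter $p$, and under ETH it has no algorithm with running time $f(p)|G|^{o(p)}$ \cite[Chapters~13 and~14]{CFK15}.

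\begin{proof}
Put $b=\lceil\log_2\binom p2\rceil$ and $D=2p+b$. We may assume that $p$ is large enough that $(D+2)^2<2^{p-1}$. Call the integers $1,\dots,2^b$ \emph{types}. Assign to each type a pair $\{i,j\}\subseteq[p]$, using every pair at least once.

The domain consists of the vertices, new one-point parts $U_{p+1},\dots,U_{2p}$, and disjoint ordered sets called \emph{chains}. These are $Z=\{z_1,\dots,z_{2^b-1}\}$ and, for each $i\le2p$, a chain $Y_i$ of $2^{D-i}-1$ points. We identify concepts with sets, and use two kinds:
\begin{itemize}[itemsep=1pt]
\item \emph{Padding concepts.} For $i\le2p$, the family $F_i$ consists of the $2^{D-i}$ sets $U_i\cup Y$, where $Y$ is a possibly empty initial segment of $Y_i$.
\item \emph{Edge concepts.} For each type $\tau$ with pair $\{i,j\}$, and each edge $uu'$ with $u\in U_i$ and $u'\in U_j$, we include $(U_i\setminus\{u\})\cup(U_j\setminus\{u'\})\cup\{z_a:a<\tau\}$.
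\end{itemize}
The table can be built in time $2^{\calO(p)}|G|^{\calO(1)}$.

\underline{The VC dimension is at most five.} A shattered set lies inside one concept, so it meets at most two parts and one chain. The traces on a chain are nested, so the set has at most one chain point. Every concept omits none, one, or all of the points of a part. So the set has at most two points in each part.

\underline{Edge concepts realize few leaves.} The edge concepts of one type can be learned with two mistakes. They agree outside $U_i\cup U_j$, and inside it the learner predicts $1$ on every point not yet seen with label $0$. In a complete tree, a leaf is determined by the positions at which this learner errs on its path. Thus, in a complete tree of depth at most $D+1$, all edge concepts together realize at most
\begin{equation}\label{eq:few}
2^b(D+2)^2<2^{D-p-1}
\end{equation}
leaves. There are fewer than $2^D$ padding concepts, and each realizes one leaf. Hence $\lit\le D$.

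\underline{A clique gives $\lit=D$.} Let $u_1,\dots,u_p$ be the clique, with $u_i\in U_i$. For $i>p$, let $u_i$ be the point of $U_i$. Query $u_1,\dots,u_{2p}$ in order until a label $1$ appears. If it appears at $u_i$, then all of $F_i$ survives, and binary search on $Y_i$ gives $D-i$ further levels. If it never appears, then an edge concept of every type survives, and binary search on $Z$ gives $b$ further levels.

\underline{No clique gives $\lit<D$.} We prove the following by downward induction on $i\in\{1,\dots,p+1\}$. For all $u_1\in U_1,\dots,u_{i-1}\in U_{i-1}$, the class $V$ of concepts omitting these points has $\lit(V)\le D-i$. The case $i=1$ is our claim. Note that the padding concepts in $V$ are exactly those of $F_i,\dots,F_{2p}$.

Let $i=p+1$. Then $V$ has $2^{D-p}-2^b$ padding concepts and at most one edge concept of each type. Some type has none, because $u_1,\dots,u_p$ is not a clique. So $|V|<2^{D-p}$, as required.

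Let $i\le p$. It suffices to find, for every instance $x$, a label whose version space in $V$ has dimension less than $D-i$.
\begin{itemize}[itemsep=1pt]
\item If $x\in U_i$, the label $0$ works by induction.
\item If $x\in Y_j$, the label $1$ leaves nothing when $j<i$, and a proper subset of $F_j$ when $j\ge i$. Fewer than $2^{D-i}$ concepts remain.
\item If $x\in Z$, or $x\in U_j$ with $j\ne i$, the label $1$ leaves at most $2^{D-i-1}$ padding concepts. By \eqref{eq:few}, the remaining concepts realize fewer than $2^{D-i}$ leaves of any complete tree of depth $D-i$.
\end{itemize}
Thus $\lit\le D=\calO(p)$, with equality exactly when the clique exists. Both claims follow.
\end{proof}

\section{Proof of \Cref{thm:erm}}\label{app:erm}
\begin{proof}
Put $p=8R/T$ and $s=\lfloor p^{-m}/T\rfloor$. We may assume $s\ge1$, and we have $s\le T^{m-1}$. The stream has $x_t=t$ and independent uniform labels $y_t$. Let $Y=\{t:y_t=1\}$.

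\underline{A sparse design.} Draw $G_1,\dots,G_s\subseteq[T]$ by including each point in each set independently with probability $p$. The probability that some $m$ of the sets have $m$ points in common is at most
\[
\binom Tm\binom sm p^{m^2}\le\frac{(Tsp^m)^m}{(m!)^2}\le\frac14.
\]
Each $|G_i\cap Y|$ is binomial with mean $4R$. By the Chernoff bound, the probability that some $|G_i\cap Y|$ is below $2R$ is at most $se^{-R/2}\le1/T\le1/8$. By Markov's inequality, we can therefore fix sets such that no $m$ of them share $m$ points, and such that $\min_i|G_i\cap Y|\ge2R$ with probability at least $1/2$ over $Y$. In particular,
\begin{equation}\label{eq:design}
\E_Y\min_i|G_i\cap Y|\ge R.
\end{equation}

Any class formed by choosing at most one subset of each $G_i$ has $\lit\le m+\log_2m$. To see this, predict $0$ on unseen points until $m$ positive points have appeared. Fewer than $m$ concepts then remain, and Halving makes at most $\log_2m$ further mistakes.

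\underline{The oracle.} We simulate the learner against the following procedure. Initially every index $i\in[s]$ is \emph{free}. The \emph{candidates} are the concepts returned so far, together with all subsets of the sets $G_i$ with free index. On a new query, return a candidate with the fewest errors, breaking ties in a fixed way. If it has not been returned before, assign it to the first free $i$ such that $G_i$ contains it, and declare $i$ no longer free. A repeated query gets its earlier answer. The set of candidates never grows.

The learner makes fewer than $s$ calls, so some index $i$ is free at the end. Let $\calC$ consist of the returned concepts and $c^*=G_i\cap Y$. This class has $\lit\le m+\log_2m$. Every answer belongs to $\calC$ and minimized the error over a superset of $\calC$. The answers therefore extend to a valid ERM oracle for $\calC$. Because the queries are deterministic, the class and the oracle depend only on $Y$ and not on the learner's coins. Running the learner with this fixed oracle reproduces the simulation.

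\underline{The regret.} In the simulation, $\hat y_t$ is independent of $y_t$, so the learner makes $T/2$ mistakes in expectation. The concept $c^*$ makes $|Y|-|G_i\cap Y|$ mistakes. By \eqref{eq:design}, this is at most $T/2-R$ in expectation. Hence some fixed $Y$, with its class and oracle, gives expected regret at least $R$.
\end{proof}

\end{document}
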